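# A short proof of outlier detection consistency for penalized mean shift regression under a leverage condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** We revisit the main theorem of Kong, Bondell and Wu (2018), which asserts that adaptively penalized mean shift regression detects all outliers, with their signs, even when they form a fixed fraction of the sample. As stated the theorem is false, and we give two counterexamples. We prove its conclusion, at the original rates for the outliers and the tuning parameters, after replacing its irrepresentable condition by a bound on leverage. The order of this bound cannot be improved in the worst case. The proof takes under a page and uses only Markov's inequality, elementary norm inequalities and convexity.

**Key words and phrases:** Convexity, Huber loss, Least trimmed squares, Leverage, Outliers, Penalized regression

## 1 Introduction

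A few aberrant responses can ruin a least squares fit, so it matters whether a procedure can say exactly which observations are aberrant. The mean shift model $y_i=X_i\beta+\gamma_i+\epsilon_i$ turns this into a selection problem, in which the outliers are the observations with $\gamma_i\neq0$. Gannaz (2006), McCann and Welsch (2007) and She and Owen (2011) estimated the shifts by penalization.

Kong, Bondell and Wu (2018), henceforth KBW, weighted the $L_1$ penalty on the shifts by the reciprocals of robust initial residuals, in the manner of the adaptive LASSO (Zou, 2006). Their main theorem, Theorem 3, asserts that the signs of all $n$ shifts are then recovered with probability tending to 1. Related results for other estimators appear in Kong, Bondell and Shen (2018), Insolia et al. (2021) and Li et al. (2023).

Our treatment of this theorem differs from that of KBW in two respects. The first is the proof. KBW set up the problem as a rescaled LASSO with $n+p$ columns, partition its Gram matrix, and impose an irrepresentable condition modelled on Zhao and Yu (2006). We eliminate the shifts instead. Every $\beta$ whose fitted values are not too large classifies all the observations correctly, and one comparison with $\beta=0$ shows that the minimizer is of this kind. No Karush–Kuhn–Tucker system, matrix inverse or irrepresentable condition is needed, nor consistency of any estimator of $\beta$.

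The second is the statement. The hypotheses of KBW do not imply their conclusion, so the theorem cannot be proved verbatim. We add one condition, on the leverage of the design, and show that its order is the best possible in the worst case. Our references are to the accepted manuscript of KBW. We have not seen the online supplement containing their proof, so we compare only with the set-up in their text and do not try to locate the faulty step.

The tools we use are known. The reduction to Huber's loss is in Gannaz (2006) and She and Owen (2011). The localization of a convex minimizer is the standard device of Hjort and Pollard (1993). Our bound on the initial fit is a quantitative form of the breakdown argument of Rousseeuw (1984); see Berenguer-Rico and Nielsen (2023) for asymptotic theory of that fit under contamination. The leverage condition is a scale-free relative of the subset strong convexity of Bhatia, Jain and Kar (2015).

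Section 2 recalls the estimator. Section 3 states the theorem and the counterexamples, and Section 4 gives three extensions. The proofs follow in the supplementary material, where Section S1 is the whole proof of the main theorem.

## 2 Methodology

As in Section 3.3 of KBW, the model is
$$y=X\beta_0+\gamma_0+\epsilon,$$
where $X$ is a nonrandom $n\times p$ matrix with rows $X_i$ and $p$ is fixed. The vector $\beta_0$ is fixed, or more generally bounded in $n$. An intercept is added in Section 4.

The outliers are $S=\{i:\gamma_{i0}\neq0\}=\{1,\dots,s_n\}$, with $s_n<n/2$. The remaining, good, points form the set $G$. Put $\pi_n=\min_{i\in S}|\gamma_{i0}|$. A set used as a subscript selects rows, and $a=_s b$ means that $a$ and $b$ have the same signs componentwise, with $\operatorname{sign}(0)=0$.

The estimator $(\hat\beta,\hat\gamma)$ is any minimizer of
$$Q_n(\beta,\gamma)=\tfrac12\|y-X\beta-\gamma\|_2^2+\lambda_n\|\beta\|_1+\sum_{i=1}^n w_i|\gamma_i|,\qquad w_i=\frac{\mu_n}{|\tilde\gamma_i|},\tag{1}$$
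where $\tilde\gamma=y-X\tilde\beta$ is the vector of initial residuals. If $\tilde\gamma_i=0$, then $w_i=\infty$ and $\gamma_i$ is held at zero.

### 2.1 Robust initial estimator

The initial fit is least trimmed squares with truncation number $h$. That is, $(\tilde\beta,H)$ is any minimizer of $\|y_H-X_H\beta\|_2^2$ over all $\beta$ and all sets $H$ of $h$ observations.

### 2.2 Eliminating the mean shifts

The function $g\mapsto(r-g)^2/2+w|g|$ has the unique minimizer $\operatorname{sign}(r)(|r|-w)_+$. Its minimum value is Huber's convex loss
$$\rho_w(r)=\begin{cases}r^2/2,&|r|\le w,\\ w|r|-w^2/2,&|r|>w.\end{cases}$$
Writing $r_i(\beta)=y_i-X_i\beta$, we see that $\hat\beta$ minimizes the convex function
$$F(\beta)=\sum_{i=1}^n\rho_{w_i}(r_i(\beta))+\lambda_n\|\beta\|_1,$$
and that
$$\hat\gamma_i=\operatorname{sign}(r_i(\hat\beta))\,\bigl(|r_i(\hat\beta)|-w_i\bigr)_+ .\tag{2}$$

## 3 Theoretical results

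### 3.1 Outlier detection consistency

We keep the labels that KBW give their conditions.

**(A)** The errors are independent and identically distributed with mean zero, and $E(\epsilon_1^{2k})<\infty$, where $k$ is a positive integer.

**(B2)** Every column of $X$ has squared norm at most $nM_1$, for a constant $M_1$.

**(C1)** $\pi_n n^{-1/(2k)}\to\infty$.

**(C2)** $s_n\le n-h$.

**(C3)** $\|n^{-1/2}X_S^{\mathrm T}\operatorname{sign}(\gamma_{0,S})\|_\infty\le1-c$ for a constant $c>0$.

Their tuning parameters satisfy
$$\mu_n=o(\pi_n^2),\qquad \mu_n^k/n\to\infty,\qquad \lambda_n\pi_n/(n\mu_n)\to\infty.\tag{3}$$
Theorem 3 of KBW asserts that (A), (B2), (C1)–(C3) and (3) imply $pr(\hat\gamma=_s\gamma_0)\to1$.

To state the missing condition, let $\kappa_n$ be the smallest number such that
$$\|Xv\|_\infty\le\kappa_n n^{-1/2}\|X_Jv\|_2\quad\text{for all }v\in\mathbb R^p\text{ and all }J\subseteq G\text{ with }|J|\ge h-s_n,\tag{4}$$
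with $\kappa_n=\infty$ if there is none.

**(E)** $\kappa_n^2=o(\mu_n)$.

The initial fit must retain at least $h-s_n$ good points. When the matrices $X_J$ have full column rank, $\kappa_n^2/n$ is the largest leverage $X_i(X_J^{\mathrm T}X_J)^{-1}X_i^{\mathrm T}$ of an observation relative to such a set. Condition (E) is thus a quantitative form of the general position condition that KBW use for their breakdown result.

**Theorem 1.** *Under conditions (A), (B2), (C1), (C2) and (E), for $\lambda_n$ and $\mu_n$ satisfying (3), with probability tending to 1 every minimizer of (1) satisfies $\hat\gamma=_s\gamma_0$.*

Condition (C3) is not needed. Condition (C1) follows from (3), and is listed only for comparison.

**Remark.** If $\kappa_n=O(n^{1/(2k)})$, then (E) holds for every $\mu_n$ allowed by (3), so Theorem 1 covers the entire tuning range of KBW. This is the case whenever $\max_i\|X_i\|_2=O(n^{1/(2k)})$ and the eigenvalues of $n^{-1}X_J^{\mathrm T}X_J$, for $J$ as in (4), are bounded away from zero.

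For example, suppose that $h-s_n\ge cn$ for some $c>0$, as happens under (C2) for KBW's choice $h=\lfloor3n/4\rfloor$. Let the rows be sampled independently from a distribution that has $2k$ finite moments and gives no mass to any hyperplane through the origin. Almost every such design qualifies. Indeed, the strong law gives (B2) and $\max_i\|X_i\|_2^{2k}=O(n)$. By compactness of the unit sphere, there is an $\eta>0$ with $pr(|X_1v|\le\eta)\le c/4$ for all unit vectors $v$. Empirical frequencies of half-spaces converge uniformly almost surely (Vapnik and Chervonenkis, 1971). Hence eventually, for every unit $v$, at most $cn/2$ rows have $|X_iv|\le\eta$, and so $\|X_Jv\|_2^2\ge cn\eta^2/2$.

### 3.2 Need for the leverage condition

Under the hypotheses of KBW alone, the outliers need not be identifiable by any method.

**Example.** Take $p=1$, $k=2$, standard normal errors, $h=\lfloor3n/4\rfloor$ and $m=\lfloor n/5\rfloor$. Let $X_m=\sqrt n/2$ and $X_i=0$ for $i\ne m$. Give every outlier the shift $\sqrt n/2$, and consider the two models
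$$\text{I: }\ \beta_0=1,\ S=\{1,\dots,m\};\qquad\qquad\text{II: }\ \beta_0=2,\ S=\{1,\dots,m-1\}.$$
Both satisfy (A), (B2) and (C1)–(C3), the norm in (C3) being $1/2$ and $0$ respectively. Both satisfy (3) with $\mu_n=n^{3/4}$ and $\lambda_n=n^2$. The vector $X\beta_0+\gamma_0$ is the same in the two models, so the data have the same distribution. Since the sets of outliers differ, no estimator can have $pr(\hat\gamma=_s\gamma_0)\to1$ in both.

The next theorem shows that the assertion fails for every $k$, even for a bounded design in general position, once $\kappa_n$ is allowed to grow faster than $n^{1/(2k)}$.

**Theorem 2.** *Fix $k\ge1$ and a sequence $b_n$ with $b_nn^{-1/(2k)}\to\infty$. There is a model with $p=1$, $h=\lfloor3n/4\rfloor$ and, for large $n$,*
$$0<|X_i|\le1,\qquad n^{-1}X^{\mathrm T}X\ge1/4,\qquad\kappa_n=O(b_n),$$
*which satisfies (A), (B2) and (C1)–(C3), and there is a sequence $\mu_n$ satisfying the first two parts of (3), such that $pr(\hat\gamma=_s\gamma_0)\to0$ for every choice of $\lambda_n\ge0$.*

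The order $n^{1/(2k)}$ in the Remark is therefore sharp. This is a worst-case statement, and we do not claim that (E) is necessary for each individual design.

## 4 Extensions

The following results come from small changes to the proof of Theorem 1. The first allows $\lambda_n=0$, which (3) excludes.

**Corollary 1.** *If $\kappa_n=O(1)$, Theorem 1 holds without the last part of (3), simultaneously for all $\lambda_n\ge0$.*

**Corollary 2.** *Suppose the model has a bounded intercept, which is fitted without penalty in both stages. Then Theorem 1 holds with $\kappa_n$ computed from the matrix $(\mathbf 1,X)$.*

One may prefer to assume accuracy of the initial fit directly, as Li et al. (2023) do for their estimator. No lower bound on the design is then needed.

**Corollary 3.** *Suppose $L_n=\max_{i,j}|X_{ij}|=o(\mu_n^{1/2})$, and let $\tilde\beta$ be any estimator with $\|X(\tilde\beta-\beta_0)\|_\infty=o_p(\mu_n^{1/2})$. Then (A), (B2) and (3) imply $pr(\hat\gamma=_s\gamma_0)\to1$.*

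In particular, the assertion of KBW is true if bounded covariates and $\tilde\beta=O_p(1)$ are taken as tacit assumptions.

## Supplementary material

### S1 Proof of Theorem 1

Put $t=\mu_n^{1/2}$, $\sigma_i=\operatorname{sign}(\gamma_{i0})$ and
$$\Delta_n=\|\epsilon\|_\infty+2\kappa_nn^{-1/2}\bigl(\|\epsilon\|_2+\|X\beta_0\|_2\bigr).$$
By (A) and (3), $E\|\epsilon\|_\infty^{2k}\le nE(\epsilon_1^{2k})=o(t^{2k})$ and $E\|\epsilon\|_2^2=O(n)$. By (B2), $\|X\beta_0\|_2=O(n^{1/2})$. Markov's inequality and (E) give $\Delta_n=o_p(t)$. Hence, by (3), with probability tending to 1,
$$\Delta_n\le t/2,\qquad t\le\pi_n/3,\qquad\lambda_n\ge2M_1^{1/2}nt^2/\pi_n.\tag{5}$$
We show deterministically that (5) implies $\hat\gamma=_s\gamma_0$.

*Step 1: both $y$ and $\tilde\gamma$ are close to $\gamma_0$.* By (C2) there are at least $h$ good points. Comparing the initial fit with $\beta_0$ on any $h$ of them gives $\|\tilde\gamma_H\|_2\le\|\epsilon\|_2$. The set $J=H\cap G$ has at least $h-s_n$ elements, and
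$$\|X_J(\tilde\beta-\beta_0)\|_2=\|\epsilon_J-\tilde\gamma_J\|_2\le2\|\epsilon\|_2 .$$
Now $\tilde\gamma-\gamma_0=\epsilon-X(\tilde\beta-\beta_0)$ and $y-\gamma_0=\epsilon+X\beta_0$. By (4), applied to $\tilde\beta-\beta_0$ and to $\beta_0$, both vectors have maximum norm at most $\Delta_n$. Thus
$$\|\tilde\gamma-\gamma_0\|_\infty\le t/2,\qquad\|y-\gamma_0\|_\infty\le t/2.\tag{6}$$

*Step 2: every point of $K=\{\beta:\|X\beta\|_\infty\le t\}$ gives the correct signs.* Let $\beta\in K$. For $i\in G$, (6) gives
$$|r_i(\beta)|\le3t/2<2t\le w_i.$$
For $i\in S$, (5) and (6) give $|\tilde\gamma_i|\ge\pi_n/2$ and $|X_i\beta|\le\pi_n/3$, so
$$w_i\le2t^2/\pi_n<t<\pi_n-t/2-\pi_n/3\le\sigma_ir_i(\beta).$$
By (2), it therefore suffices to prove that $\hat\beta\in K$.

*Step 3: every minimizer lies in $K$.* By Step 2, on $K$ the loss is quadratic at the good points and linear at the outliers. Since $0\in K$, for $\beta\in K$ we have
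$$F(\beta)-F(0)=\tfrac12\|y_G-X_G\beta\|_2^2-\tfrac12\|y_G\|_2^2+\lambda_n\|\beta\|_1-\ell(\beta),\qquad\ell(\beta)=\sum_{i\in S}\sigma_iw_iX_i\beta.\tag{7}$$
By (B2) and the Cauchy–Schwarz inequality, each column of $X$ has $L_1$ norm at most $nM_1^{1/2}$. The penalty therefore absorbs the linear term:
$$|\ell(\beta)|\le(2t^2/\pi_n)\,nM_1^{1/2}\|\beta\|_1\le\lambda_n\|\beta\|_1.\tag{8}$$
So if $\beta\in K$ and $F(\beta)\le F(0)$, then $\|y_G-X_G\beta\|_2\le\|y_G\|_2$, and hence $\|X_G\beta\|_2\le2\|y_G\|_2$. As $y_G=X_G\beta_0+\epsilon_G$, inequality (4) with $J=G$ gives
$$\|X\beta\|_\infty\le2\kappa_nn^{-1/2}\|y_G\|_2\le\Delta_n\le t/2.\tag{9}$$
If $\hat\beta$ were outside $K$, the segment from $0$ to $\hat\beta$ would contain a point $\beta$ with $\|X\beta\|_\infty=t$. Convexity and $F(\hat\beta)\le F(0)$ would give $F(\beta)\le F(0)$, contradicting (9). ∎

### S2 Proof of Theorem 2

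Let $s_n=n-h$, so that $|G|=h$. Take $\beta_0=1$, let the errors be $\pm1$ with equal probability, and set
$$\pi_n=(b_nn^{1/(2k)})^{1/2},\qquad\mu_n=n^{1/(2k)}\pi_n.$$
For $i\in S$ let $X_i=(-1)^i$ and $\gamma_{i0}=\pi_n$. For $i\in G$ let $X_i=1/b_n$. Then $\kappa_n=b_n\{n/(h-s_n)\}^{1/2}=O(b_n)$, and the norm in (C3) is at most $n^{-1/2}$. The other conditions are immediate, since $n^{1/(2k)}=o(\pi_n)$. Note also that $\pi_n=o(b_n)$.

We first show that the initial fit retains many outliers. Let $T=\|\tilde\gamma_H\|_2^2$ and $m=|H\cap S|$. Comparison with $\beta_0$ gives $T\le n$. At $\beta=\beta_0+\pi_n+1$, the $n/16+o_p(n)$ outliers with $X_i=\epsilon_i=1$ have residual zero, and every good point has squared residual $1+o(1)$. Therefore
$$T\le h-n/16+o_p(n).$$
On the other hand, $H$ omits exactly $m$ good points, so it contains at least $h/2-m-o_p(n)$ good points with each sign of the error. Their residuals are $\pm1-u$, where $u=(\tilde\beta-\beta_0)/b_n$. Since $(1-u)^2+(1+u)^2\ge2$,
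$$T\ge h-2m-o_p(n).$$
It follows that $m\ge n/40$ with probability tending to 1.

On this event, suppose that $\hat\gamma_i\ne0$ for all $i\in S$. By (2), each such $i$ has $\tilde\gamma_i\neq0$ and $|y_i-X_i\hat\beta-\hat\gamma_i|=w_i$. The Cauchy–Schwarz inequality then gives
$$\frac{\mu_n^2m^2}{T}\le\sum_{i\in H\cap S}w_i^2\le2Q_n(\hat\beta,\hat\gamma)\le2Q_n(0,0)=\|y\|_2^2\le n(\pi_n+2)^2.$$
Hence $\mu_n\le40(\pi_n+2)$, which is false for large $n$. ∎

### S3 Proofs of the corollaries

**Proof of Corollary 1.** The lower bound on $\lambda_n$ was used only in (8). Use instead the bound $|\ell(\beta)|\le2nt^3/\pi_n$, which holds on $K$. If $\beta\in K$ and $F(\beta)\le F(0)$, then (7) gives, for any $\lambda_n\ge0$,
$$\|X_G\beta\|_2\le2\|y_G\|_2+2(nt^3/\pi_n)^{1/2}.$$
Thus (9) becomes $\|X\beta\|_\infty\le t/2+2\kappa_nt(t/\pi_n)^{1/2}$. This is less than $t$ for large $n$, and the proof ends as before. ∎

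**Proof of Corollary 2.** Subtract from each column of $X$ its mean over $G$. This only reparametrizes the intercept $\alpha$. It leaves $\kappa_n$ unchanged, and because $|G|>n/2$ it preserves (B2), with a larger constant, and the boundedness of the true intercept $\alpha_0$. The argument through Step 2 applies to the fitted values $\alpha\mathbf 1+X\beta$, with $K=\{(\alpha,\beta):\|\alpha\mathbf 1+X\beta\|_\infty\le t\}$ and with $\alpha_0\mathbf 1+X\beta_0$ in the definition of $\Delta_n$. On the event (5), put
$$a=|G|^{-1}\Bigl(\sum_{i\in G}y_i+\sum_{i\in S}\sigma_iw_i\Bigr),\qquad\text{so that}\quad|a|\le|G|^{-1/2}\|y_G\|_2+2t^2/\pi_n=o_p(t).$$
With probability tending to 1, $(a,0)$ is interior to $K$. For $(\alpha,\beta)\in K$, the difference $F(\alpha,\beta)-F(a,0)$ then equals the right side of (7) plus $|G|(\alpha-a)^2/2$. If it is nonpositive, (8) gives
$$\|y_G-X_G\beta\|_2^2+|G|(\alpha-a)^2\le\|y_G\|_2^2 .$$
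Hence $\|\alpha\mathbf 1+X\beta\|_\infty\le|a|+|G|^{-1/2}\|y_G\|_2+\Delta_n=o_p(t)$. Conclude as in Step 3, along the segment from $(a,0)$ to $(\hat\alpha,\hat\beta)$. ∎

**Proof of Corollary 3.** The hypotheses give (6) directly, with probability tending to 1. Step 2 and (7) remain valid on the larger set
$$K'=\{\beta:\|X_G\beta\|_\infty\le t,\ \|X_S\beta\|_\infty\le\pi_n/3\}.$$
For large $n$ we have $\beta_0\in K'/2$, and the first inequality in (8) gives $|\ell(v)|\le\lambda_n\|v\|_1/2$ for all $v$. Let $\xi$ be the projection of $\epsilon_G$ on the column space of $X_G$, so that $E\|\xi\|_2^2\le pE(\epsilon_1^2)$. If $\beta\in K'$ and $F(\beta)\le F(\beta_0)$, then (7) and Pythagoras' theorem give
$$\|\xi-X_G(\beta-\beta_0)\|_2^2+\lambda_n\|\beta\|_1\le\|\xi\|_2^2+3\lambda_n\|\beta_0\|_1.$$

The following bounds are uniform over such $\beta$. When $\lambda_n\ge1$, we get $\|\beta\|_1=O_p(1)$, so $\|X\beta\|_\infty=O_p(L_n)=o_p(t)$. When $\lambda_n<1$, we get $\|X_G(\beta-\beta_0)\|_2=O_p(1)$ and $\|\beta\|_1=O_p(1/\lambda_n)$. Then $\|X_G\beta\|_\infty=o_p(t)$, and $\|X_S\beta\|_\infty=O_p(L_n/\lambda_n)=o_p(\pi_n)$ by (3).

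In either case all such $\beta$ lie in $K'/2$ with probability tending to 1. Conclude as in Step 3, along the segment from $\beta_0$ to $\hat\beta$. ∎
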